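# The Critical Residual Tolerance of Lanczos Iteration on Spiked Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how loose the residual tolerance of the Lanczos method can be before the method stops on noise. The method is started from a Gaussian vector and run without restarts in exact arithmetic. For a rank-one signal of fixed strength $\theta>1$ in $n\times n$ generalized Wigner noise with limiting spectrum $[-2,2]$, there is a sharp threshold at $4\pi(\log\theta/\log n)^{3/2}$. Below it, stopping costs no statistical accuracy asymptotically. Above it, the output is asymptotically orthogonal to the signal. The same threshold governs the weakest of several distinct supercritical spikes of fixed strengths. For a rank-one signal in Gaussian noise, we follow the threshold through the phase transition at $\theta=1$. At and below the transition, the output converges to the top eigenvector if and only if the tolerance is $o(n^{-1/2})$, although the eigengap is only of order $n^{-2/3}$. Our main tool is a deterministic error bound for the top Ritz vector in which no eigengap appears.

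## 1. Introduction

An iterative eigensolver applied to a noisy matrix should stop once its own error is small compared with the error caused by the noise. Athreya et al. [2] made this principle quantitative for a symmetric random matrix $A$ whose mean $P$ has rank $d$. They consider the usual test

$$\frac{\|A\widehat U_k-\widehat U_k\widehat S_k\|_2}{\|A\|_2}\le\epsilon, \tag{1.1}$$

where $\widehat U_k$ and $\widehat S_k$ hold the approximate eigenvectors and eigenvalues at step $k$. They observe that a wrong invariant subspace also passes this test, and they exclude it by adding $\|\widehat S_k^{-1}\|_2$ to the left side. When the signal exceeds the noise by a factor of order $\sqrt n$, they recommend taking $\epsilon$ just below $n^{-1/2}$. They expect wrong terminations to be rare in practice, but note that their likelihood is hard to assess.

We ask at which tolerances a randomly started solver actually terminates wrongly. For the Lanczos method the answer is a sharp threshold, and it is not set by the balance between numerical and statistical error.

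The mechanism is as follows. Scale $A$ so that the noise eigenvalues fill $[-2,2]$, and let $\theta>1$ be the smallest nonzero eigenvalue of $P$. The method needs about $K=\log n/(2\log\theta)$ steps to notice the corresponding eigenvector. Until then, a Ritz value climbs toward the edge of the noise, and its residual decays like $\sqrt2\,\pi k^{-3/2}$. A tolerance above

$$\tau_*=\sqrt2\,\pi K^{-3/2}=4\pi\Big(\frac{\log\theta}{\log n}\Big)^{3/2} \tag{1.2}$$

for the unnormalized residual is therefore met too early. The harder direction is to show that no smaller tolerance is ever met too early, including during the steps in which new eigenvalues emerge.

Our main result, Theorem 5.1, establishes both directions for distinct spikes of fixed strengths above $1$ and noise with equal row variances. It also covers growing spikes under a separation condition. For one spike in Gaussian noise, Theorem 5.2 treats weak signals: the critical tolerance decreases as $\theta\downarrow1$ and saturates at order $n^{-1/2}$. In that model, $\epsilon=o(n^{-1/2})$ is exactly the condition for one tolerance to work at all signal strengths up to order $\sqrt n$ (Corollary 5.3). Dividing a vanishing tolerance by $k^{3/2}$ gives a rule that needs no knowledge of $\theta$ (Corollary 5.4).

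These results rest on Theorem 4.1. For any symmetric matrix with a simple top eigenvalue, the sine of the angle between the top Ritz vector and the top eigenvector is at most a ratio of two residuals. The numerator is the observed residual. The denominator is the residual that the method would have had if the top eigenvector had been removed from its starting vector.

False convergence of the Lanczos method was described by Parlett, Simon and Stringer [15]. It was studied further by van der Sluis and van der Vorst [18], from whose work we take the idea of a comparison run with components deleted. Van Dorsselaer, Hochstenbach and van der Vorst [19] guard against it with probabilistic eigenvalue bounds. The Davis–Kahan theorem [6] and its refinement by Nakatsukasa [13] convert residuals into angles, but require the Ritz value to be separated from the unwanted spectrum, which is the point at issue here. Deift and Trogdon [7] study halting times of other eigenvalue algorithms at accuracies finer than the eigengap.

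The number of steps needed to find an extreme eigenvector is studied in [9, 12, 16] and by Zhang [20], who also analyzes the window $k\asymp n^{1/3}$ for Gaussian matrices. We do not claim these step counts as new. Lanczos coefficients of random matrices are compared with those of a limiting measure in [1, 5], and our use of Chebyshev moments follows [5]. To our knowledge, neither Theorem 4.1 nor the critical tolerances appear in earlier work.

Section 2 fixes the models and notation. Sections 3 and 4 bound the statistical and numerical errors, and Section 5 combines them. Section 6 gives a network example. All proofs are in Appendix A.

## 2. Setting and notation

We write $|v|$ for Euclidean length. The letters $c,C$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one as $n\to\infty$.

The matrix $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_i$. Put $U_A=[u_1,\dots,u_d]$. The Procrustes distance is $\operatorname{dist}(U,V)=\min_W\|U-VW\|_F$, where $W$ ranges over orthogonal matrices. The semicircle law on $[-2,2]$ is denoted by $\mathsf{sc}$.

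**Model 2.1** (Balanced noise). Let $A=P+H$. The matrix $P$ is deterministic and positive semidefinite of fixed rank $d$, with nonzero eigenvalues $\theta_1\ge\dots\ge\theta_d$ and eigenvectors $U_P=[v_1,\dots,v_d]$. The noise is a sum of symmetric matrices $H=H^0+E$ with $\|E\|_2=O_P(n^{-1/2})$. The entries of $H^0$ on and above the diagonal are independent and centered, and

$$c\le n\,\mathbb E (H^0_{ij})^2\le C,\qquad \sum_j\mathbb E (H^0_{ij})^2=1,\qquad \mathbb E|\sqrt n H^0_{ij}|^p\le C_p\quad\text{for all }p.$$

After scaling, this includes the model of [2] when the entry variances are of order one and have equal row sums. The term $E$ allows, for example, a zero diagonal. The $\theta_i$ may depend on $n$.

**Assumption 2.2** (Separated spikes). We have $\theta_d\ge1+c$, and $\theta_i\ge(1+c)\theta_{i+1}$ for $i<d$.

**Model 2.3** (One spike, Gaussian noise). Let $d=1$ and $A=\theta vv^\top+H$, where $\theta\ge0$ may depend on $n$, $|v|=1$, and $H$ is drawn from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/n$.

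**The algorithm.** Let $g\sim N(0,I/n)$ be independent of $A$, and let $\mathcal K_k=\operatorname{span}(g,Ag,\dots,A^{k-1}g)$. Step $k$ exists as long as $\dim\mathcal K_k=k$. The Ritz values $s_{k,1}>\dots>s_{k,k}$ and unit Ritz vectors $y_{k,j}$ are the eigenpairs of the compression of $A$ to $\mathcal K_k$. Their residuals are $r_{k,j}=|(A-s_{k,j})y_{k,j}|$. The first $d$ pairs form $\widehat U_k$ and $\widehat S_k$. For a tolerance $\tau=\tau_n$, define

$$R_k=\|A\widehat U_k-\widehat U_k\widehat S_k\|_2,\qquad \hat k=\min\{k\ge d:R_k\le\tau\},\qquad \widehat U=\widehat U_{\hat k}.$$

The test (1.1) corresponds to $\tau=\epsilon\|A\|_2$.

**Definition 2.4.** A stopping rule is *lossless* if $\operatorname{dist}(\widehat U,U_P)/\operatorname{dist}(U_A,U_P)\to1$ in probability.

## 3. Statistical error bounds

The following consequences of the isotropic semicircle law are standard. They locate the spectrum and give the scale against which numerical error is measured. Let

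$$\Delta(x)=\#\{i>d:\lambda_i\ge x\}-n\,\mathsf{sc}([x,\infty)).$$

**Proposition 3.1.** *In Model 2.1 under Assumption 2.2:*

1. *$\lambda_i/(\theta_i+\theta_i^{-1})\to1$ for $i\le d$, and $v_d^\top u_i\to0$ for $i<d$, in probability.*
2. *With high probability, $\max_{i>d}|\lambda_i|\le2+n^{-1/3}$ and $\sup_x|\Delta(x)|\le n^{2/3}$.*
3. *With high probability, $\operatorname{dist}(U_A,U_P)\ge1/(8\theta_d)$.*

A rule is therefore lossless whenever $\operatorname{dist}(\widehat U,U_A)=o_P(1/\theta_d)$.

## 4. Numerical error bounds without an eigengap

The first bound is deterministic.

**Theorem 4.1.** *Let $A$ be any real symmetric matrix and $g$ any starting vector. Fix a step $k$ and a set of eigenvectors whose eigenvalues exceed $s_{k,1}$, and let $\Pi$ project onto their orthogonal complement. Suppose that the run started from $\Pi g$ has more than $k$ steps, and let $\rho_k$ be the residual of its top Ritz pair at step $k$. Then*

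$$|\Pi y_{k,1}|\le r_{k,1}/\rho_k .$$

*In particular, if $\lambda_1$ is simple and $\Pi=I-u_1u_1^\top$, then*

$$\sin\angle(y_{k,1},u_1)\le\frac{r_{k,1}}{\rho_k}. \tag{4.1}$$

Equality holds when $\Pi g=g$, so the constant $1$ is sharp. The Davis–Kahan bound has $s_{k,1}-\lambda_2$ in place of $\rho_k$, and says nothing while $s_{k,1}\le\lambda_2$. The quantity $\rho_k$ is not observed, but for random matrices it can be predicted.

**Theorem 4.2.** *Let $\rho_k$ be the top residual of the run started from $(I-U_AU_A^\top)g$.*

1. *In Model 2.1 under Assumption 2.2, $k^{3/2}\rho_k\to\sqrt2\,\pi$ in probability if $k\to\infty$ and $k\le\log^2n$.*
2. *In Model 2.3, the same limit holds if $k\to\infty$ and $k=o(n^{1/3})$. Moreover, $\max_{k\le Bn^{1/3}}(k^{3/2}\rho_k)^{-1}=O_P(1)$ for each fixed $B$.*

Thus $k^{-3/2}$ plays the role of the eigengap. At $k\asymp n^{1/3}$ it is of order $n^{-1/2}$, which exceeds the eigengap of the GOE by a factor of $n^{1/6}$.

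## 5. Critical numerical tolerance

**Theorem 5.1.** *Consider Model 2.1 under Assumption 2.2. Put $K=\log n/(2\log\theta_d)$ and $\tau_*=\sqrt2\,\pi K^{-3/2}$.*

1. *If $\tau\to0$ and $\limsup\tau/\tau_*<1$, then $\operatorname{dist}(\widehat U,U_A)\le C\tau/\theta_d$ with high probability, and the rule is lossless. If also $K\to\infty$ and $\tau\ge n^{-o(1)}$, then $\hat k/K\to1$ in probability.*
2. *Suppose that $K\to\infty$, and that either $d=1$ or $\log\theta_{d-1}\ge(1+c)\log\theta_d$. If $\liminf\tau/\tau_*>1$, then $|\widehat U^\top u_d|+|\widehat U^\top v_d|\to0$ in probability.*

Both extra hypotheses in part 2 hold automatically when $\theta_d$ is bounded. In the regime $\theta_d\asymp\sqrt n$ of [2], $K$ is bounded and part 1 applies to every $\tau\to0$. So for separated spikes and a Gaussian start, the Lanczos method does not need the term $\|\widehat S_k^{-1}\|_2$ in that regime.

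For weak signals the formula for $K$ changes, and eventually $K$ stops growing.

**Theorem 5.2.** *Consider Model 2.3. All limits of $|\widehat U^\top u_1|$ below are in probability.*

1. *Suppose that $a=\log\theta\to0$ and $na^3\to\infty$. Put $K=\log(na^3)/(2a)$ and $\tau_*=\sqrt2\,\pi K^{-3/2}$. Then $|\widehat U^\top u_1|\to1$ if $\limsup\tau/\tau_*<1$, and $|\widehat U^\top u_1|\to0$ if $\liminf\tau/\tau_*>1$.*
2. *Suppose that $0\le\theta\le1+Cn^{-1/3}$. Then $|\widehat U^\top u_1|\to1$ if and only if $\sqrt n\,\tau\to0$. If $\sqrt n\,\tau\to\infty$, then $|\widehat U^\top u_1|\to0$.*

**Corollary 5.3.** *In Model 2.3, use the test (1.1) with a deterministic sequence $\epsilon_n$. Then $\operatorname{dist}(\widehat U,u_1)=o_P(1/(1+\theta))$ holds for every sequence $0\le\theta=O(\sqrt n)$ if and only if $\epsilon_n=o(n^{-1/2})$.*

The order recommended in [2] for the strongest signals is therefore also the order required by the weakest ones. In between it is very conservative. A tolerance that depends on the step adapts to the whole range.

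**Corollary 5.4.** *Let $\kappa=\kappa_n\to0$, and stop at the first $k\ge d$ with*

$$R_k\le\kappa\,k^{-3/2}. \tag{5.1}$$

*In Model 2.1 under Assumption 2.2, this rule is lossless. In Model 2.3, it gives $\operatorname{dist}(\widehat U,u_1)=o_P(1/(1+\theta))$ for every sequence $\theta\ge0$.*

*The exponent cannot be lowered. In Model 2.1 with fixed $\theta_1>\dots>\theta_d>1$, the rule $R_k\le k^{-\alpha}/\log\log n$ with $\alpha<3/2$ gives $|\widehat U^\top v_d|\to0$ in probability.*

**Remark 5.5.** We do not treat restarts, rounding errors, repeated spikes or unequal row variances. In particular, we make no claim about the restarted bidiagonalization used in the experiments of [2].

## 6. An example from network inference

Consider a stochastic block model with two equal blocks. The edge probability is $p+\delta_n$ within blocks and $p-\delta_n$ between them, where $p\in(0,1)$ is fixed and $0<\delta_n\to0$. Divide the adjacency matrix by $\sigma$, where $\sigma^2=n(p(1-p)-\delta_n^2)$. This gives Model 2.1 with $d=2$, $\theta_1=np/\sigma$ and $\theta_2=n\delta_n/\sigma$. The vector $\sqrt n\,v_2$ holds the block labels $\pm1$.

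For $1+c\le\theta_2\le n^{o(1)}$, Theorem 5.1 shows that the critical value of $\epsilon$ in (1.1) is

$$\epsilon_*\sim4\pi\sqrt{\frac{1-p}{pn}}\Big(\frac{\log\theta_2}{\log n}\Big)^{3/2}.$$

Take $\theta_2=\log n$. By the Davis–Kahan theorem, the signs of the exact eigenvector $u_2$ recover all but a vanishing fraction of the labels. However, the rule of thumb $\epsilon=1/(\sqrt n\log\log n)$ used in [2] is much larger than $\epsilon_*$. With this tolerance in (1.1), the Lanczos method returns an embedding that is asymptotically orthogonal to the labels.

This does not contradict [2], whose theorems assume $\theta_2\asymp\sqrt n$ and use the amended test. That test has a different difficulty with weak communities. For bounded $\theta_2$, the term $\|\widehat S_k^{-1}\|_2$ is at least $cn^{-1/2}$ in the original units at every step, so the test is never passed at this tolerance. By Corollary 5.4, using (1.1) with $\epsilon=k^{-3/2}/(\sqrt n\log\log n)$ is lossless in both cases.

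## References

1. C. Abi Younes, X. Ding and T. Trogdon, *A Lanczos-based algorithmic approach for spike detection in large sample covariance matrices*, arXiv:2504.03066.
2. A. Athreya, M. Kane, B. Lewis, Z. Lubberts, V. Lyzinski, Y. Park, C. E. Priebe and M. Tang, *Numerical tolerance for spectral decompositions of random matrices*, arXiv:1608.00451.
3. A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin, *Isotropic local laws for sample covariance and generalized Wigner matrices*, Electron. J. Probab. 19 (2014).
4. A. Bloemendal and B. Virág, *Limits of spiked random matrices I*, Probab. Theory Related Fields 156 (2013).
5. T. Chen and T. Trogdon, *Stability of the Lanczos algorithm on matrices with regular spectral distributions*, arXiv:2302.14842.
6. C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal. 7 (1970).
7. P. Deift and T. Trogdon, *Universality for eigenvalue algorithms on sample covariance matrices*, SIAM J. Numer. Anal. 55 (2017).
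8. P. J. Forrester and E. M. Rains, *Interrelationships between orthogonal, unitary and symplectic matrix ensembles*, MSRI Publ. 40 (2001).
9. J. Garza-Vargas and A. Kulkarni, *The Lanczos algorithm under few iterations: concentration and location of the output*, arXiv:1904.06012.
10. F. Götze and A. Tikhomirov, *The rate of convergence for spectra of GUE and LUE matrix ensembles*, Cent. Eur. J. Math. 3 (2005).
11. J. Gustavsson, *Gaussian fluctuations of eigenvalues in the GUE*, Ann. Inst. H. Poincaré Probab. Statist. 41 (2005).
12. J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl. 13 (1992).
13. Y. Nakatsukasa, *Sharp error bounds for Ritz vectors and approximate singular vectors*, arXiv:1810.02532.
14. S. O'Rourke, *Gaussian fluctuations of eigenvalues in Wigner random matrices*, J. Stat. Phys. 138 (2010).
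15. B. N. Parlett, H. Simon and L. M. Stringer, *On estimating the largest eigenvalue with the Lanczos algorithm*, Math. Comp. 38 (1982).
16. M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, arXiv:1804.01221.
17. G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975.
18. A. van der Sluis and H. A. van der Vorst, *The convergence behavior of Ritz values in the presence of close eigenvalues*, Linear Algebra Appl. 88/89 (1987).
19. J. L. M. van Dorsselaer, M. E. Hochstenbach and H. A. van der Vorst, *Computing probabilistic bounds for extreme eigenvalues of symmetric matrices with the Lanczos method*, SIAM J. Matrix Anal. Appl. 22 (2001).
20. Y. Zhang, *Eigenvalue and eigenvector approximation for random matrices using low-degree polynomials*, arXiv:2609.28781.

## Appendix A. Proofs of results

### A.1. Proof of Proposition 3.1

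We use two results from [3, (2.33) and Theorem 2.15]. First, for every $\varepsilon>0$, with high probability all eigenvalues of $H^0$ lie within $n^{-2/3+\varepsilon}$ of the corresponding semicircle quantiles. Weyl's inequality and interlacing then give part 2. Second, for fixed $t>1$,

$$U_P^\top(t+t^{-1}-H)^{-1}U_P=t^{-1}I+o_P(1). \tag{A.1}$$

This is stated in [3] for $H^0$, and it passes to $H$ by the resolvent identity.

For part 1, pass to a subsequence along which each $\theta_i$ converges in $(1,\infty]$. If $\theta_i\to\infty$, use Weyl's inequality and the identity $(\lambda_i-\theta_d)v_d^\top u_i=v_d^\top Hu_i$.

Suppose instead that $\theta_i$ is bounded. For $x>\|H\|_2$, the number of eigenvalues of $A$ above $x$ equals the number of positive eigenvalues of $U_P^\top(x-H)^{-1}U_P-\operatorname{diag}(\theta_j^{-1})$. Hence (A.1) locates $\lambda_i$. Also $u_i=(\lambda_i-H)^{-1}Pu_i$ and $|Pu_i|\le\lambda_i+\|H\|_2$. So (A.1) gives $v_d^\top u_i=(\theta_d/\theta_i)v_d^\top u_i+o_P(1)$, and $v_d^\top u_i=o_P(1)$ for $i<d$.

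For part 3, let $\Pi=I-U_AU_A^\top$ and $\beta=\|U_AU_A^\top-U_PU_P^\top\|_2\le\operatorname{dist}(U_A,U_P)$. Since $\|H\|_2\le3$ with high probability, (A.1) implies convergence of moments. In particular, $|Hv_d|\to1$ and $U_P^\top Hv_d\to0$. From $\Pi Hv_d=(A-\theta_d)\Pi v_d$ we get

$$1-o_P(1)-3\beta\le|\Pi Hv_d|\le(\theta_d+3)\beta ,$$

which proves the claim. ∎

### A.2. Proof of Theorem 4.1

Let $\mathcal P_k$ be the real polynomials of degree at most $k$. Let $\mu$ be a finite, compactly supported positive measure with more than $k$ support points, and write $\|\cdot\|_\mu$ for its $L^2$ norm. Let $p$ be its orthonormal polynomial of degree $k$, with positive leading coefficient and zeros $s_1>\dots>s_k$. Define $y_j\in\mathcal P_{k-1}$ and $r_j>0$ by

$$(x-s_j)y_j=r_jp,\qquad\|y_j\|_\mu=1. \tag{A.2}$$

The $y_j$ form an orthonormal basis of $\mathcal P_{k-1}$. We call $(s_j,y_j,r_j)$ the *Ritz data* of $\mu$ at step $k$.

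For $\mu=\sum_iw_i\delta_{\lambda_i}$ with $w_i=(u_i^\top g)^2$, the isometry $q\mapsto q(A)g$ identifies these data with those of Section 2. We use the same symbol for a polynomial and its image. All residual vectors are parallel by (A.2), so $R_k^2=\sum_{j\le d}r_j^2$.

**Lemma A.1.** *Let $\mu=\nu+\omega$ be a sum of positive measures, where $\nu$ has more than $k$ support points. Let $(s,y,r)$ be the top Ritz data of $\mu$ at step $k$, and let $(x_j,z_j,\varrho_j)$ be the Ritz data of $\nu$. Suppose that $\omega\neq0$ is supported on finitely many points of $(s,\infty)$. Then $s>x_1$, and*

$$\|y\|_\nu^2\,\sum_{j=1}^k\varrho_j^2\Big(\frac{s-x_1}{s-x_j}\Big)^2\le r^2, \tag{A.3}$$

$$\int(x-s)y^2\,d\omega\le(s-x_1)\,\frac{r^2}{\varrho_1^2}. \tag{A.4}$$

*Proof.* Since $s$ is the largest Rayleigh quotient of $\mu$ on $\mathcal P_{k-1}$, we have $s-x_1\ge\int(x-s)z_1^2\,d\omega\ge0$. All zeros of $z_1$ therefore lie below $s$, so the integral is positive and $s>x_1$.

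Let $p_\nu$ be the orthonormal polynomial of degree $k$ for $\nu$, and write $y=\sum_jc_jz_j$. The relation $\int(x-s)yz_j\,d\mu=0$ gives

$$(s-x_j)c_j=\varrho_j\Phi(x_j),\qquad\text{where }\ \Phi(t)=\int\frac{(x-s)\,y(x)\,p_\nu(x)}{x-t}\,d\omega(x).$$

Both $y$ and $p_\nu$ are positive on $(s,\infty)$. Hence, on $t<s$, the function $\Phi$ is positive and increasing, while $(s-t)\Phi(t)$ is decreasing. Put $F_j=\Phi(x_j)/(s-x_j)$. Then $c_j=\varrho_jF_j$ and

$$\Big(\frac{s-x_1}{s-x_j}\Big)^2F_1\le F_j\le F_1 .$$

By Cauchy–Schwarz,

$$B:=\sum_j\varrho_j^2F_j=\int(x-s)\,y\,p_\nu\,d\nu\le r .$$

Let $\Gamma$ be the sum in (A.3). Then $B\ge F_1\Gamma$, so

$$\|y\|_\nu^2=\sum_j\varrho_j^2F_j^2\le F_1B\le r^2/\Gamma .$$

Finally, $\int(x-s)y^2\,d\mu=0$ gives

$$\int(x-s)y^2\,d\omega=\sum_j\varrho_j^2F_j\Phi(x_j)\le(s-x_1)F_1B\le(s-x_1)r^2/\Gamma,$$

and $\Gamma\ge\varrho_1^2$. ∎

Keeping only $j=1$ in (A.3) gives

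$$\varrho_1\|y\|_\nu\le r, \tag{A.5}$$

which also holds, with equality, when $\omega=0$. Theorem 4.1 follows by taking $\nu$ to be the spectral measure of $\Pi g$. In (4.1), the remaining case $s_{k,1}=\lambda_1$ is trivial because then $y_{k,1}=\pm u_1$. ∎

### A.3. Proof of Theorem 4.2

Let $\psi_j(2\cos\phi)=\sin((j+1)\phi)/\sin\phi$. These polynomials are monic and orthonormal for $\mathsf{sc}$. They satisfy $x\psi_j=\psi_{j+1}+\psi_{j-1}$ and

$$\frac{\psi_m(x)-\psi_m(t)}{x-t}=\sum_{i<m}\psi_{m-1-i}(t)\,\psi_i(x). \tag{A.6}$$

For a polynomial $q$, let $\|q\|$ and $\|q\|_1$ be the $\ell^2$ and $\ell^1$ norms of its coefficients in this basis, so that $\|q\|=\|q\|_{\mathsf{sc}}$. Define

$$\eta_k(\nu,h)=(k+1)\max_{i,j\le k}\Big|\int\psi_i\psi_j\,(d\nu-h\,d\mathsf{sc})\Big|,\qquad\eta_k(\nu)=\eta_k(\nu,1).$$

For $f,q\in\mathcal P_k$,

$$\Big|\int fq\,(d\nu-h\,d\mathsf{sc})\Big|\le\frac{\eta_k(\nu,h)}{k+1}\|f\|_1\|q\|_1\le\eta_k(\nu,h)\,\|f\|\,\|q\|. \tag{A.7}$$

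The next lemma is a stable form of the Bernstein–Szegő asymptotics [17, Chapter XII].

**Lemma A.2.** *Let $k$, $\nu$ and $h$ depend on $n$. Suppose that $h\ge c$ and $\|h\|_{C^2}\le C$ on $[-2,2]$, and that $\eta_k(\nu,h)\to0$. Let $x_j,\varrho_j$ be the Ritz values and residuals of $\nu$ at step $k$. If $k$ is bounded, then $\liminf\varrho_1>0$. If $k\to\infty$, then for each fixed $j$,*

$$k^2(2-x_j)\to\pi^2j^2,\qquad k^{3/2}\varrho_j\to\sqrt2\,\pi j .$$

*Proof.* By (A.7), the norms $\|\cdot\|_\nu$ and $\|\cdot\|$ are uniformly equivalent on $\mathcal P_k$. For fixed $k$, compactness shows that $\|(x-t)q\|/\|q\|$ is bounded below over $t\in\mathbb R$ and nonzero $q\in\mathcal P_{k-1}$. This proves the first claim. Now let $k\to\infty$.

*The orthogonal polynomial.* Let $D$ be the outer function on the unit disc with $D(0)>0$ and $|D(e^{i\phi})|^2=h(2\cos\phi)$. Functions on the circle with two square-integrable derivatives form a Banach algebra. Hence $1/D=\sum_{l\ge0}b_lz^l$ with real $b_l$ and $\sum(1+l)^4b_l^2\le C$. Moreover $1/D\ge c$ on $[0,1]$, and $\sum b_l=h(2)^{-1/2}$.

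Put $f=\sum_{l\le k}b_l\psi_{k-l}$. Then, in $L^2(d\phi)$,

$$(hf)(2\cos\phi)\sin\phi=\operatorname{Im}\big[e^{i(k+1)\phi}D(e^{i\phi})\big]+O(k^{-2}).$$

The main term contains only the frequencies $k+1$ and higher. Therefore $|\int fqh\,d\mathsf{sc}|\le Ck^{-2}\|q\|$ for $q\in\mathcal P_{k-1}$, and $\int f^2h\,d\mathsf{sc}=b_0D(0)+o(1)=1+o(1)$.

Let $e$ be the $L^2(\nu)$ projection of $f$ onto $\mathcal P_{k-1}$. By (A.7),

$$c\|e\|^2\le\int fe\,d\nu\le C\big(k^{-2}+k^{-1/2}\eta_k(\nu,h)\big)\|e\| .$$

So $\|e\|_1\le\sqrt k\,\|e\|\to0$. Thus $Q=f-e=\sum_{l\le k}c_l\psi_{k-l}$ is an orthogonal polynomial of degree $k$ for $\nu$, with $\|Q\|_\nu\to1$ and $\sum_{l\le k}|c_l-b_l|\to0$.

*Its zeros.* For $x=2\cosh a\ge2$, the ratio $\psi_{k-l}(x)/\psi_k(x)$ lies between $(1-\frac l{k+1})e^{-la}$ and $e^{-la}$. Hence $Q/\psi_k=1/D(e^{-a})+o(1)$ uniformly, and $Q$ has no zero in $[2,\infty)$ for large $n$.

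Uniformly for $0\le m\le k$ and for $t$ in compact subsets of $\mathbb C$, the formula for $\psi_m$ gives

$$\frac{\sqrt{h(2)}}k\sum_{l\le m}c_l\,\psi_{m-l}\big(2\cos(t/k)\big)=\frac{\sin(mt/k)}t+o(1). \tag{A.8}$$

Taking $m=k$ and applying Hurwitz's theorem, we get $x_j=2\cos(t_j/k)$ with $t_j\to\pi j$.

*The residuals.* By (A.6), the coefficient of $\psi_i$ in $Q/(x-x_j)$ is the sum in (A.8) with $m=k-1-i$ and $t=t_j$. Consequently, in $L^2(\mathsf{sc})$,

$$\sqrt{2h(2)}\,\pi j\,k^{-3/2}\frac{Q}{x-x_j}=\pm Z+o(1),\qquad Z=\sqrt{\tfrac2{k+1}}\sum_{i<k}\sin\frac{\pi j(i+1)}{k+1}\,\psi_i .$$

We have $\|Z\|=1$ and $\int(2-x)Z^2\,d\mathsf{sc}=2-2\cos\frac{\pi j}{k+1}\to0$. So $Z^2\,d\mathsf{sc}$ concentrates at $2$, and $\|Z\|_\nu^2=h(2)+o(1)$ by (A.7). Since $\varrho_j=\|Q\|_\nu/\|Q/(x-x_j)\|_\nu$, the lemma follows. ∎

When $k\asymp n^{1/3}$, the discrepancy $\eta_k$ is bounded but not small, and a different argument is needed.

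**Lemma A.3.** *Let $M\ge1$ and $k\ge L:=\lceil4M^2\rceil$. Suppose that $\nu$ is supported in $\{|x|\le2+Mk^{-2}\}$ and that $\eta_{2k}(\nu)\le M$. Then there is $c=c(M)>0$ such that $\|q\|_\nu\ge c\|q\|$ on $\mathcal P_k$, and the top residual of $\nu$ at every step $j\le k$ is at least $cj^{-3/2}$.*

*Proof.* Constants may depend on $M$. The Gram matrix of $\psi_0,\dots,\psi_{2k}$ in $L^2(\nu)$ is within $M$ of the identity in Frobenius norm. So at most $L$ of its eigenvalues are below $1/2$.

Fix a nonzero $q\in\mathcal P_k$ and let $m=\lfloor k/L\rfloor$. By counting dimensions, there is a polynomial

$$\chi(2\cos\phi)=\sum_{l=0}^La_l\cos(lm\phi),\qquad\sum_l|a_l|=1,$$

with $\|\chi q\|_\nu^2\ge\frac12\|\chi q\|^2$. On the support of $\nu$ we have $|\chi|\le e^{\sqrt M}$. For the first claim it therefore suffices to show that $\|\chi q\|\ge c\|q\|$.

Let $f(\phi)=q(2\cos\phi)\sin\phi$, a trigonometric polynomial of degree at most $k+1$. Divide the circle into $m$ equal arcs $I$. We have $|I|\max_If^2\le\int_If^2+2|I|\int_I|ff'|$ and $\|f'\|_{L^2}\le(k+1)\|f\|_{L^2}$. Hence

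$$\sum_I|I|\max_If^2\le C\int f^2 .$$

Each arc is a full period of $\chi(2\cos\phi)$. The proportion of a period on which $|\chi|<\zeta$ tends to zero with $\zeta$, uniformly in $(a_l)$ by compactness. For small $\zeta=\zeta(M)$, this set carries at most half of $\int f^2$. Thus $\|\chi q\|^2\ge\frac12\zeta^2\|q\|^2$, as required.

Now write the monic orthogonal polynomial of degree $j\le k$ as $Q=\psi_j-e$ with $e\in\mathcal P_{j-1}$. By the first claim and (A.7),

$$c\|e\|^2\le\int\psi_je\,d\nu\le Ck^{-1}\sqrt j\,\|e\| .$$

So $\|Q\|_1\le C$. The largest zero $x_1$ of $Q$ lies in the convex hull of the support, where $|\psi_i|\le C(i+1)$ for $i\le k$. By (A.6), all coefficients of $Q/(x-x_1)$ are $O(j)$. Then (A.7) gives $\|Q/(x-x_1)\|_\nu\le Cj^{3/2}$, whereas $\|Q\|_\nu\ge c\|Q\|\ge c$. ∎

From now on,

$$\nu=\sum_{i>d}w_i\delta_{\lambda_i},\qquad\omega=\sum_{i\le d}w_i\delta_{\lambda_i},\qquad\mu=\nu+\omega,\qquad\Pi=I-U_AU_A^\top .$$

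Given $A$, the $nw_i$ are independent $\chi^2_1$ variables. In Model 2.3 we use two known facts.

**(G1)** For every sequence $\theta\ge0$, both $\lambda_2-2$ and $\lambda_n+2$ are $O_P(n^{-2/3})$. If $\theta\le1+Cn^{-1/3}$, then also $\lambda_1-2=O_P(n^{-2/3})$ and $(\lambda_1-\lambda_2)^{-1}=O_P(n^{2/3})$.

Indeed, [4, Theorem 1.5] states that if $n^{1/3}(1-\theta)$ converges in $(-\infty,\infty]$, then the variables $n^{2/3}(\lambda_i-2)$ converge jointly in law to almost surely distinct finite limits. The case $\theta=0$, symmetry and interlacing give the first assertion.

**(G2)** Uniformly in $x$, $\ \mathbb E|\Delta(x)|\le C\big(1+n(2-|x|)_+^{3/2}\big)^{1/4}$. The same holds for the centered counting function of $H$.

By interlacing and symmetry it suffices to treat $H$ and $x\ge0$. For the unitary ensemble, the expected number of eigenvalues above $x$ is within $C$ of $n\,\mathsf{sc}([x,\infty))$ [10]. Its variance is $O(\log(n(2-x)^{3/2}))$ when $n(2-x)_+^{3/2}\to\infty$ [11, Lemma 2.3], and it never exceeds the mean because the process is determinantal. Before scaling, the unitary spectrum has the law of the even-indexed points of the union of independent GOE spectra of orders $n$ and $n+1$ [8]. The two GOE counts have means within one of each other, by interlacing. As in [14], the mean and variance bounds therefore pass to the GOE, and they imply (G2).

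**Lemma A.4.** *In Model 2.1 under Assumption 2.2, $\eta_k(\nu)=o_P(1)$ for $k\le\log^2n$. In Model 2.3, $\eta_k(\nu)=O_P(\sqrt{k^3/n})$ for $k=O(n^{1/3})$.*

*Proof.* Let $\bar\nu=n^{-1}\sum_{i>d}\delta_{\lambda_i}$. By Proposition 3.1 or (G1), we may restrict to the event that $\bar\nu$ is supported in $I=\{|x|\le2+Mk^{-2}\}$, with $M$ a large constant.

Put $e(x)=\max(2-|x|,k^{-2})$. On $I$ we have $|\psi_i|\le Ce^{-1/2}$ and $|\psi_i'|\le Cke^{-1}$ for $i\le2k$, where $e=e(x)$. Integration by parts gives

$$\eta_{2k}(\bar\nu)\le\frac{Ck^3}n+\frac{Ck^2}n\int_Ie(x)^{-3/2}|\Delta(x)|\,dx .$$

In Model 2.1, this is at most $Ck^3n^{-1/3}$ with high probability. In Model 2.3, (G2) bounds the mean of the integral by $Cn^{1/4}\int_Ie(x)^{-9/8}dx\le C(nk)^{1/4}$. So in that model $\eta_{2k}(\bar\nu)=O_P((k^3/n)^{3/4})$.

It remains to pass from $\bar\nu$ to $\nu$. Condition on $A$ with $\eta_{2k}(\bar\nu)\le C$. For $J\subset\{0,\dots,2k\}$, let $f_J=\sum_{l\in J}\psi_l$ and $X_J=\int f_J\,d(\nu-\bar\nu)$. Independence of the weights and (A.7) give

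$$\mathbb EX_J^4\le Cn^{-2}\|f_J\|_{\bar\nu}^4\le C|J|^2/n^2 .$$

We have $\psi_i\psi_j=f_J$ for $J=\{|i-j|,|i-j|+2,\dots,i+j\}$. Within its parity class, this set is a disjoint union of dyadic blocks, with at most two of each length. The maximum of $|X_J|$ over blocks of length $2^l$ has $L^4$ norm at most $C(k/2^l)^{1/4}(2^l/n)^{1/2}$. The sum over $l$ is at most $C\sqrt{k/n}$. Hence $\eta_k(\nu)\le\eta_k(\bar\nu)+O_P(\sqrt{k^3/n})$. ∎

Theorem 4.2 follows from Lemmas A.2–A.4 and (G1). ∎

### A.4. Proof of Theorem 5.1

We restrict to events of probability tending to one on which Proposition 3.1 and Lemma A.4 hold with deterministic rates, and on which $w_i=n^{-1+o(1)}$ for $i\le d$. We then argue along arbitrary sequences of realizations in these events.

Write $\lambda_i=t_i+t_i^{-1}$ with $t_i>1$ for $i\le d$. Then $t_i/\theta_i\to1$ and $t_i^m\le\psi_m(\lambda_i)\le Ct_i^m$. Let $(s_j,y_j,r_j)$ and $p$ belong to $\mu$ at step $k$. We record four observations for $d\le k\le\log^2n$.

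*(i) An eigenvector is eventually found.* For $i\le d$, the polynomial $\psi_{k-d}\prod_{j\le d,\,j\ne i}(1-x/\lambda_j)$ has bounded $\nu$-norm. It vanishes at the other outliers and has modulus at least $ct_i^{k-d}$ at $\lambda_i$. So $\mathcal K_k$ contains a vector $u_i+e_i$ with $e_i=\Pi e_i$ and

$$\lambda_i|e_i|\le n^{1/2+o(1)}\,t_i^{-(k-d-1)}. \tag{A.9}$$

Since $p\perp\mathcal K_k$, we also have $|u_i^\top p|\le|e_i|$.

*(ii) The last eigenvector is not found early.* For $q\in\mathcal P_k$, Cauchy–Schwarz gives $|q(\lambda_d)|\le Ct_d^k\|q\|\le Ct_d^k\|q\|_\mu$. Hence

$$|u_d^\top y|\le n^{-1/2+o(1)}\,t_d^{k}\qquad\text{for every unit }y\in\mathcal K_{k+1}. \tag{A.10}$$

*(iii) Residuals outside the bulk.* By (A.2),

$$r_j=\int xp\,y_j\,d\mu=r_j\int\frac{x}{x-s_j}\,p^2\,d\nu+\int xp\,y_j\,d\omega .$$

If $s_j\ge2+c$, then $x/(x-s_j)\le1/2$ on the support of $\nu$. Therefore

$$r_j\le2\|xp\|_\omega=2\Big(\sum_{i\le d}\lambda_i^2(u_i^\top p)^2\Big)^{1/2}. \tag{A.11}$$

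*(iv) Deflation.* Let $m<d$, suppose that $s_1,\dots,s_m\ge2+c$, and put $\chi=\prod_{j\le m}(1-x/s_j)$. The space $\chi\mathcal P_{k-m}$ is spanned by $y_{m+1},\dots,y_k,p$, so it is orthogonal to $y_1,\dots,y_m$. It follows that the Ritz data of $\chi^2\mu$ at step $k-m$ are $(s_j,y_j/\chi,r_j)$ for $j>m$. The function $h=\chi^2$ satisfies the conditions of Lemma A.2. Since $\|\chi\psi_i\|_1\le2^m$, (A.7) gives

$$\eta_{k-m}(\chi^2\nu,\chi^2)\le C\eta_k(\nu)\to0. \tag{A.12}$$

**Proof of part 1.** Fix any $\kappa\to0$, and call a step $k\ge d$ *accepted* if $R_k\le\max(\tau,\kappa k^{-3/2})$. We bound the error at every accepted step.

For fixed $\delta>0$, let $k_+=\lceil(1+\delta)K\rceil+d+1$. At step $k_+$, (A.9) is at most $n^{-c}$ for every $i\le d$. By the Courant–Fischer theorem, $s_{k,d}\ge(1-o(1))\lambda_d$ for all $k\ge k_+$. By (A.11), $R_{k_+}\le Cn^{-c}$.

Suppose, for a contradiction, that $\limsup s_d\le2$ along some sequence of accepted steps $k$. Since $\delta$ was arbitrary, $k\le(1+o(1))K+O(1)$. After passing to a subsequence, we have $R_k\to0$ and one of two cases:

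$$k\text{ is bounded},\qquad\text{or}\qquad k\to\infty\ \text{ and }\ \limsup k^{3/2}R_k<\sqrt2\,\pi. \tag{A.13}$$

We may also assume that $s_1,\dots,s_d$ converge in the extended real line. Let $m<d$ be the number of limits that exceed $2$, and define $\chi$ as in (iv). Then $\lambda_d-s_{m+1}\ge c$. So $\|y_{m+1}\|_\omega\le r_{m+1}/c\to0$ and $\|y_{m+1}\|_\nu\to1$.

The top Ritz value of $\chi^2\mu$ at step $k-m$ is $s_{m+1}$, and all atoms of $\chi^2\omega$ lie above it. Hence (A.5) gives

$$R_k\ge r_{m+1}\ge(1-o(1))\varrho_1,$$

where $\varrho_1$ is the top residual of $\chi^2\nu$ at step $k-m$. By (A.12) and Lemma A.2, this contradicts (A.13).

Thus $s_d\ge2+c$ at every accepted step. Some eigenvalue of $A$ lies within $R_k=o(1)$ of $s_d$, and it must be an outlier. So $s_d\ge\lambda_d-o(1)$ and $s_d-\lambda_{d+1}\ge c\theta_d$. Since $|\Pi y_j|\le r_j/(s_j-\lambda_{d+1})$ for $j\le d$,

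$$\operatorname{dist}(\widehat U_k,U_A)\le\sqrt2\,\|\Pi\widehat U_k\|_F\le CR_k/\theta_d. \tag{A.14}$$

Losslessness follows from Proposition 3.1.

If $K\to\infty$ and $\tau\ge n^{-o(1)}$, then $R_{k_+}\le\tau$, so $\hat k\le k_+$. On the other hand, (A.10) and (A.14) exclude $\hat k\le(1-\delta)K$. Hence $\hat k/K\to1$. ∎

**Proof of part 2.** Let $k=\lfloor(1-\delta)K\rfloor$ with $\delta>0$ small and fixed. By the separation hypothesis, (A.9) is at most $n^{-c}$ for $i<d$. Since $\lambda_d=n^{o(1)}$, (A.10) gives $\lambda_d|u_d^\top y|\le n^{-c}$ for all unit $y\in\mathcal K_{k+1}$. Thus $\|xp\|_\omega\le Cn^{-c}$.

For $j<d$, Courant–Fischer gives $s_j\ge2+c$, and then (A.11) gives $r_j\le Cn^{-c}$. So $|\Pi y_j|+|u_d^\top y_j|\le Cn^{-c}$. The spans of $y_1,\dots,y_{d-1}$ and of $u_1,\dots,u_{d-1}$ are therefore within angle $Cn^{-c}$ of each other.

Apply (iv) with $m=d-1$. Every $q\in\chi\mathcal P_{k-m}$ lies in $\mathcal K_{k+1}$ and is orthogonal to $y_1,\dots,y_{d-1}$. Hence $\|q\|_\omega\le Cn^{-c}\|q\|_\mu$, and so $\|q\|_\omega\le Cn^{-c}\|q\|_\nu$. Together with (A.12), this gives $\eta_{k-m}(\chi^2\mu,\chi^2)\to0$. Lemma A.2 now applies to $\chi^2\mu$ itself, whose top residual is $r_d$. We conclude that

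$$R_k\sim r_d\sim\sqrt2\,\pi k^{-3/2}\sim(1-\delta)^{-3/2}\tau_* . \tag{A.15}$$

For small $\delta$ this is below $\tau$. So $\hat k\le k$, and $|\widehat U^\top u_d|\to0$ by (A.10).

Finally, the sum $\sum_{j<k}(v_d^\top\Pi\psi_j(A)g)^2$ has conditional mean at most $Ck^3/n$ given $A$, so it is $o_P(1)$. A unit vector $y=q(A)g\in\mathcal K_k$ has $\|q\|\le C$. Hence $v_d^\top\Pi y=o_P(1)$, uniformly over such $y$. The remaining part of $v_d^\top y$ is $\sum_{i\le d}(v_d^\top u_i)(u_i^\top y)$, which tends to zero by Proposition 3.1 and (A.10). ∎

### A.5. Proofs of Theorem 5.2 and Corollaries 5.3 and 5.4

In this subsection $(s_k,y_k,r_k)$ denotes the top Ritz data at step $k$, and $\gamma=\lambda_1-\lambda_2$. Let $T_m$ be the Chebyshev polynomial of the first kind. We need a version of the Kaniel–Paige bound in which the starting vector is first filtered toward the edge of the bulk.

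**Lemma A.5.** *If $2\le\ell\le k$ and $|\lambda_1-2|\le\ell^{-2}$, then*

$$\gamma\sin^2\angle(y_k,u_1)\le\lambda_1-s_k\le\frac{C(1+\eta_\ell(\nu))}{w_1\ell^5}\;T_{k-\ell}\Big(1+\frac{2\gamma}{\lambda_2-\lambda_n}\Big)^{-2}.$$

*Proof.* The first inequality follows by expanding $y_k$ in eigenvectors.

For the second, let $q=\sum_{i\le\ell-2}\sin^2(\pi(i+1)/\ell)\,\psi_i$. The coefficients of $(x-2)q$ are the second differences of those of $q$, so they are $O(\ell^{-2})$. Hence $\|q\|\le\ell^{1/2}$ and $\|(\lambda_1-x)q\|\le C\ell^{-3/2}$. By (A.7),

$$\int(\lambda_1-x)q^2\,d\nu\le C(1+\eta_\ell(\nu))/\ell .$$

Also $\psi_i(\lambda_1)\ge c(i+1)$ for $i<\ell$, so $q(\lambda_1)\ge c\ell^2$. Multiply $q$ by $T_{k-\ell}$ composed with the increasing affine map from $[\lambda_n,\lambda_2]$ onto $[-1,1]$. The product lies in $\mathcal P_{k-1}$, and its Rayleigh quotient gives the bound. ∎

Below we restrict to events of probability at least $1-\varepsilon$ on which each $O_P$ bound holds with a fixed constant and each $o_P$ bound holds with a deterministic rate. In particular, $c\le nw_1\le C$. The number $\varepsilon>0$ is arbitrary, and constants may depend on it.

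**Proof of Theorem 5.2, part 1.** We first show that

$$\lambda_1=2\cosh\big((1+o_P(1))a\big). \tag{A.16}$$

Let $\xi_1\ge\dots\ge\xi_n$ be the eigenvalues of $H$. Let $x=2\cosh b$ with $b=(1\pm\delta)a$ and $\delta\in(0,1)$ fixed. By (G1), $\xi_1\le2+b^2/2$ with high probability. Integration by parts and (G2) give

$$\frac1n\sum_i\frac1{x-\xi_i}=e^{-b}+O_P\big(a(na^3)^{-3/4}\big),\qquad\frac1n\sum_i\frac1{(x-\xi_i)^2}=O_P(1/a).$$

The coordinates of $v$ in the eigenbasis of $H$ are uniform on the sphere and independent of the $\xi_i$. Chebyshev's inequality therefore gives

$$v^\top(x-H)^{-1}v=e^{-b}+o_P(a)+O_P((na)^{-1/2})=e^{-b}+o_P(a).$$

Since $\lambda_1>x$ exactly when $e^av^\top(x-H)^{-1}v>1$, this proves (A.16).

Put $\Lambda=\log(na^3)=2aK$, so that $\Lambda\to\infty$. Then $\gamma\sim a^2$ and $K^3/n=\Lambda^3e^{-\Lambda}/8\to0$. By Lemma A.4, $\eta_{\lceil2K\rceil}(\nu)\to0$.

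*Above the threshold.* Let $k=\lfloor(1-\delta)K\rfloor$. By (A.16),

$$(k+1)\,w_1\max_{i\le k}\psi_i(\lambda_1)^2\le C\Lambda e^{-(\delta-o(1))\Lambda}\to0. \tag{A.17}$$

So $\eta_k(\mu)\to0$, and Lemma A.2 gives $r_k\sim\sqrt2\,\pi k^{-3/2}$. For small $\delta$ this forces $\hat k\le k$. By (A.17) and Cauchy–Schwarz, $w_1q(\lambda_1)^2=o(\|q\|_\mu^2)$ uniformly over $q\in\mathcal P_k$. Hence $|\widehat U^\top u_1|\to0$.

*Below the threshold.* Take any sequence of accepted steps $k$, in the sense of Section A.4. Pass to a subsequence along which $k/K$ converges in $[0,\infty]$. We show that $\sin\angle(y_k,u_1)\to0$ in each of three cases.

If the limit exceeds $1$, then $k\ge(1+\delta)K$ for some $\delta>0$. Lemma A.5 with $\ell=\lfloor1/(2a)\rfloor=o(K)$ gives

$$\sin^2\angle(y_k,u_1)\le Cna^3e^{-(1+\delta-o(1))\Lambda}\to0 .$$

If the limit is $0$, then $k^{3/2}r_k\to0$, and the claim follows from (4.1) and Lemma A.2.

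Suppose that the limit lies in $(0,1]$. We may assume $s_k<\lambda_1$. Let $x_j,\varrho_j$ belong to $\nu$ at step $k$. Lemma A.2 gives $\limsup r_k/\varrho_1<1$, so $(u_1^\top y_k)^2\ge c$ by (A.5). Now (A.4) gives $c(\lambda_1-s_k)\le s_k-x_1$. Consequently

$$s_k-x_1\ge c(\lambda_1-x_1)\ge ca^2 .$$

Since $ka\to\infty$, while $x_1-x_j=O(k^{-2})$ for fixed $j$, each ratio $(s_k-x_1)/(s_k-x_j)$ tends to $1$. By (A.3) and Lemma A.2,

$$\limsup\sin^2\angle(y_k,u_1)\le\Big(\sum_{j\le J}j^2\Big)^{-1}$$

for every fixed $J$. Letting $J\to\infty$ completes the proof. ∎

**Proof of Theorem 5.2, part 2.** Let $N=n^{1/3}$. Apply Lemma A.5 with $\ell=\lfloor cN\rfloor$, using (G1) and Lemma A.4. For all steps $k\ge N$ we get

$$\lambda_1-s_k\le CN^{-2}e^{-ck/N},\qquad\sin^2\angle(y_k,u_1)\le Ce^{-ck/N}. \tag{A.18}$$

*Sufficiency.* Suppose that $\sqrt n\,\tau\to0$. Choose $B$ so that the second bound in (A.18) is at most $\varepsilon$ for $k\ge BN$. At accepted steps $k\le BN$, Theorems 4.1 and 4.2 give

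$$\sin\angle(y_k,u_1)\le O_P(1)\,k^{3/2}r_k=O_P(\sqrt n\,\tau+\kappa)$$

uniformly, and the right side is $o_P(1)$.

*Necessity.* Suppose that $\tau\ge c_0n^{-1/2}$ along a subsequence. The compression of $A$ to the span of $y_k$ and its residual vector has diagonal entry $s_k$ and off-diagonal entry $r_k$. It is bounded above by $s_{k+1}I$. Taking a determinant gives

$$r_k^2\le(\lambda_1-\lambda_n)(s_{k+1}-s_k).$$

Sum over $N\le k<\hat k$, where $r_k>\tau$, and use (A.18). This yields $(\hat k-N-1)c_0^2N^{-3}\le CN^{-2}$, so $\hat k\le BN$ for some constant $B$.

Outside a further event of probability $\varepsilon$, Lemmas A.3 and A.4 show that every $q$ of degree at most $BN$ satisfies

$$w_1q(\lambda_1)^2\le Cn^{-1}N^3\|q\|^2\le C\|q\|_\nu^2 .$$

So $\sin^2\angle(\widehat U,u_1)\ge1/(1+C)$ with probability at least $1-2\varepsilon$, and convergence fails.

*Complete failure.* If $\sqrt n\,\tau\to\infty$, choose $k\to\infty$ with $k=o(N)$ and $k^{3/2}\tau\to\infty$. The left side of (A.17) is then $O(k^3/n)=o(1)$, and $\eta_k(\nu)\to0$. The argument following (A.17) gives $\hat k\le k$ and $|\widehat U^\top u_1|\to0$. ∎

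The positive conclusions above were proved for all accepted steps at once. The negative conclusions were proved for all steps up to a time by which the test is passed. Both therefore apply to the random tolerance $\epsilon\|A\|_2$ once it is bounded by a deterministic one in the appropriate direction.

**Proof of Corollary 5.3.** With high probability, $1\le\|A\|_2\le\theta+3$. Necessity is the case $\theta=0$ of Theorem 5.2.

For sufficiency, put $\tau=\epsilon_n(\theta+3)$, which tends to zero. Along subsequences, either one of the two parts of Theorem 5.2 applies, or $\theta\ge1+c$. In the first two cases $\tau=o(n^{-1/2})$, and this suffices because $\sqrt n\,\tau_*\to\infty$ in part 1 of that theorem.

In the last case, Model 2.3 is an instance of Model 2.1. We have $\tau K^{3/2}\to0$, because either $\theta\le n^{1/4}$ and $K=O(\log n)$, or $K\le2$. So Theorem 5.1 applies. ∎

**Proof of Corollary 5.4.** A step satisfying (5.1) is an accepted step with $\tau=0$. The first claim follows from (A.14) and Proposition 3.1. The second follows from (A.14) and the proof of Theorem 5.2, with the same division into three cases.

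For the last claim, (A.15) gives $R_k=O(k^{-3/2})$ at $k=\lfloor(1-\delta)K\rfloor\asymp\log n$. This is below $k^{-\alpha}/\log\log n$ for large $n$. The rule therefore stops by step $k$, and the final paragraph of Section A.4 gives $|\widehat U^\top v_d|\to0$. ∎
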